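# Tight Bounds on Migration for the Class-Constrained Multiple Knapsack Problem with Spare Compartments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit-size items of different types are kept in knapsacks, each with a bounded volume and a bounded number of compartments. A compartment holds one type. Shachnai and Tamir asked how to update such a placement with few reallocations as items arrive and leave. We determine the optimal amortized number of reallocations when the algorithm has a sufficiently large constant factor more compartments than the optimum. For arbitrary knapsacks of total volume $V$, a deterministic algorithm packs at least the optimal number of items at all times, uses no extra volume, and reallocates $O(\log\log V)$ items per update. Conversely, there are systems of identical knapsacks on which $\Omega(\log\log V)$ reallocations are necessary, for every constant factor and even with randomization. Now suppose that all knapsacks have the same integer ratio of volume to compartments, and that a fixed fraction of the compartments is spare relative to the known static guarantee. Then the upper bound holds without adding compartments, and the placement can also be kept fair to within two items per type.

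**Key Words.** Knapsack, Class constraints, On-line algorithms, Migration, Resource augmentation, Lower bounds.

## 1. Introduction

**1.1. Problem Statement.** An instance of the *class-constrained multiple knapsack problem* (CMKP) [15] has $N$ knapsacks and a set $U$ of unit-size items of $M$ types. There are $u_i$ items of type $i$. Knapsack $K_j$ has volume $V_j$ and $C_j$ compartments, where without loss of generality $1\le C_j\le V_j$. Put $V=\sum_j V_j$ and $C=\sum_j C_j$. The *capacity ratio* of $K_j$ is $V_j/C_j$, and $\alpha$ denotes the largest capacity ratio divided by the smallest.

A *placement* is a nonnegative integer matrix $Q$ whose $i$th row sums to at most $u_i$ and whose $j$th column sums to at most $V_j$. Each positive entry uses a compartment. The placement is *legal* if it uses at most $C_j$ compartments of $K_j$, for all $j$. Let $\mathrm{OPT}$ be the largest number of items in a legal placement. When $|U|=V$, a legal placement of all the items is called *perfect*.

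In the on-line problem $U$ is initially empty, and an *update* inserts or deletes one item. After each update the algorithm must output a placement. Going from $Q$ to $Q'$ costs
$$\|Q-Q'\|=\sum_{i,j}|Q_{ij}-Q'_{ij}|.$$
Up to a factor of two, this is the number of items packed, unpacked or moved. An algorithm has *migration* $\rho$ if its (expected) cost on every sequence of $T$ updates is at most $\rho T+\rho_0$, where $\rho_0$ does not depend on the sequence.

**1.2. Reallocation in Storage Systems.** In the application behind the CMKP, knapsacks are disks, types are video files, and items are viewers. A disk stores $C_j$ files and serves $V_j$ viewers. Moving an item hands a viewer over to another disk.

The difficult case is a fully loaded system. A departing viewer leaves a vacancy on one disk, but the next viewer may want a file which that disk has no room to store. To admit the newcomer, we must pass the vacancy along a chain of disks. The question is how short these chains can be kept while the demands drift arbitrarily.

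**1.3. Related Work.** Shachnai and Tamir [15] proved two main static results. If the capacity ratio is uniform and $C\ge M+N-1$, a perfect placement exists. For arbitrary knapsacks, one additional compartment per knapsack suffices to pack $\mathrm{OPT}$ items in polynomial time. They posed the on-line problem in their closing section. Golubchik et al. [7] gave approximation schemes for the static problem with uniform ratio, and Jansen et al. [8] did so for its scheduling counterpart on identical machines.

The closest work is that of Beaumont et al. [2]. They let whole types arrive and leave, and maintain optimal throughput with an additive increase in the number of compartments. They count changes of compartments and guarantee a constant number *per knapsack* for each event. We count moved items, in the entire system. A single off-line reconfiguration is studied in [10] and [13]. Bounded migration was introduced for scheduling by Sanders et al. [12]. Epstein et al. [4] showed that constant migration does not allow a constant competitive ratio in class-constrained scheduling.

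Memory reallocation has a similar cost measure, but objects must be contiguous and some memory is left free (see [9]). Doubly logarithmic bounds are known for two different problems: the space overhead of memory allocation with fragmentation [3], and the moves in a full, growing hash table [5].

**1.4. Our Results.**

- For arbitrary knapsacks and an absolute constant $\kappa$, one can keep at least $\mathrm{OPT}$ items packed using $\kappa C_j$ compartments in $K_j$. The migration is $O(\log\log C+\log\log\alpha)$, which is $O(\log\log V)$ (Theorem 3.1).
- If the capacity ratio is a common integer and $M+N\le(1-\varepsilon)C$, an optimal *legal* placement can be maintained with migration $\varepsilon^{-O(1)}\log\log C$. It can also be kept fair to within two items per type (Theorem 4.1 and Corollary 4.4).
- On $N$ suitable identical knapsacks, keeping all items packed in $kN$ compartments requires migration $\Omega(\log\log N-\log\log k)-O(1)$, even with randomization (Theorem 5.1). Thus the dependence on $V$ in the first result, and on $C$ in the second, is optimal.
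- With only a constant *number* of additional compartments per knapsack, deterministic algorithms can be forced to have migration $\Omega(C)$ (Proposition 2.3).

The upper bound rests on a switch of degree $d$, built from $O(d^2)$ compartments, which passes a vacancy with $O(1)$ moves. We arrange the switches in a doubly logarithmic tree, of the kind used by Valiant [17] for parallel comparisons. Knapsacks of different ratios are linked by a bounded-degree shortcut graph in the spirit of [1], with flows stored as differences of minima as in [16]. The lower bound charges each move to a scale, as in the chronogram method [6], [11]. Here the scale of a move is determined by the content of the compartment it changes.

Section 2 contains preliminaries. Sections 3 and 4 give the algorithms, and Section 5 the lower bound. Applications and open problems are in Sections 6 and 7.

## 2. Preliminaries

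Logarithms are binary, and in upper bounds $\log\log x$ is taken to be at least 1. We use one earlier result.

**THEOREM 2.1** [15, Theorem 3.2]. *If all capacity ratios are equal, $|U|=V$, and at most $C-N+1$ types are nonempty, then a perfect placement exists and can be computed in polynomial time.*

**2.1. An Upper Bound on the Optimum.** Divide the volume of $K_j$ into $C_j$ *slots*, each of volume $\lfloor V_j/C_j\rfloor$ or $\lceil V_j/C_j\rceil$. Let $r_1\ge\dots\ge r_C$ be the volumes of all the slots. Let $S_k$ be the total size of the $k$ largest types, adding empty types if necessary. Define
$$W=\max_{0\le k\le C}\,(r_1+\dots+r_k-S_k).$$
An update changes $W$ by at most one.

**LEMMA 2.2.** $\mathrm{OPT}\le V-W$.

**PROOF.** Fix $k$ and a legal placement. Suppose that $K_j$ owns $k_j$ of the first $k$ slots and has unused volume $w_j$. List the contents of its $C_j$ compartments and add $w_j$ to the largest. This gives $C_j$ integers with sum $V_j$.

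Repeatedly shifting a unit from one integer to another that is smaller by at least two turns this list into the slot volumes of $K_j$. Such a shift never increases the sum of the $k_j$ largest entries. Hence the $k_j$ fullest compartments of $K_j$ hold at least the volume of its $k_j$ slots, minus $w_j$.

Over all $j$ we have selected $k$ compartments, and they hold at most $S_k$ items. Thus $\sum_j w_j\ge r_1+\dots+r_k-S_k$. □

**2.2. Additive Augmentation Does Not Suffice.**

**PROPOSITION 2.3.** *Let $t\ge1$ and $c\ge5t$. There are two identical knapsacks with $c$ compartments each on which the following holds. Every deterministic algorithm that uses at most $c+t$ compartments per knapsack, and always packs at least $\mathrm{OPT}$ items, has migration $\Omega(c/t)$.*

**PROOF.** Put $q=\lfloor(c-t)/2\rfloor\ge2t$ and $z=c+t$. The knapsacks have volume $cqz$. Insert $2c$ types of size $qz$. All items must be packed, and each knapsack contains at least $c-t\ge 2q$ types that are absent from the other.

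Shrink $2q$ such types of $K_1$ by $tz$ each, and enlarge $2q$ such types of $K_2$ by $tz$ each. A perfect placement still exists, with $q$ shrunken and $q$ enlarged types in each knapsack. So the new placement $Q'$ fills $K_1$. With $u'$ denoting the new sizes,
$$\sum_i \frac{Q'_{i1}}{u'_i}\le c+t,\qquad \sum_i \frac{Q'_{i1}}{qz}=c .$$

Let $A$ and $B$ count the items in $K_1$ of shrunken and enlarged types, respectively. Subtracting gives $A/(q-t)-B/(q+t)\le qz$, and hence $A-B\le q^2z$. Before the change this difference was $2q^2z$. The algorithm therefore pays at least $q^2z$. Restore the sizes and repeat. Each cycle takes $8qtz$ updates. □

## 3. An Algorithm for Arbitrary Knapsacks

**THEOREM 3.1.** *There is an absolute constant $\kappa$ and a deterministic algorithm that always packs at least $\mathrm{OPT}$ items, uses at most $\kappa C_j$ compartments in $K_j$, and has migration $O(\log\log C+\log\log\alpha)$.*

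**3.1. From Types to Stacks.** Consider $4C+1$ *base stacks* of tokens, with heights $a_0,\dots,a_{4C}$. Stacks $4k-3,\dots,4k$ have slot $k$ as their *home*, and the home of stack 0 is slot 1. The heights are *admissible* if
$$a_0+a_1+\dots+a_{4k}\ge r_1+\dots+r_k\qquad(1\le k\le C).\tag{1}$$
An *operation* pushes or pops one token of a base stack.

**PROPOSITION 3.2.** *Under any sequence of operations that keeps the heights admissible, one can keep every slot exactly full, with tokens from at most $\kappa$ base stacks. The amortized number of tokens moved per operation is $O(\log\log C+\log\log\alpha)$.*

We first derive the theorem from this proposition.

**PROOF OF THEOREM 3.1.** Add empty types so that $M\ge4C$. The *label* of a type is the most recent value in $\{0,1,2,4,8,\dots\}$ taken by its size. A type with label $\ell$ has size between $\ell/2$ and $2\ell$. Keep the types in nonincreasing order of labels. Set $a_0=W$, and for $p\ge1$ let $a_p$ be the size of the $p$th type.

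To verify (1), let $\mu=\min(a_1,\dots,a_{4k})$. Every type after position $4k$ has size at most $4\mu$. Suppose that $k'$ of the $k$ largest types lie after this position. Then the first $4k$ positions contain $3k+k'\ge4k'$ types that are not among the $k$ largest, each of size at least $\mu$. Thus $a_1+\dots+a_{4k}\ge S_k$, and (1) follows from the definition of $W$.

Read the tokens of stack $p\ge1$ as the items of the $p$th type, and those of stack 0 as empty space. Proposition 3.2 then gives a placement of at least $V-W\ge\mathrm{OPT}$ items, with at most $\kappa C_j$ types in $K_j$.

An update changes $W$ and one size by at most one. If a type loses its label $\ell$, we restore the order by exchanging it with the first or the last type of label $\ell$. Both types have size at most $2\ell+1$. The exchange therefore takes $O(\ell+1)$ operations, and reinterpreting the two stacks costs $O(\ell+1)$. We charge this to the at least $\max(1,\ell/2)$ updates of that type since it received the label.

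In passing from the old heights to the new ones, we perform all pushes before any pop. Every intermediate vector then dominates the old vector or the new one, and so is admissible. □

The rest of this section proves Proposition 3.2.

**3.2. Routing Among Slots of Similar Volume.**

**LEMMA 3.3.** *There is an absolute integer constant $\gamma$ such that, for every $n$, some rooted tree with $n$ leaves has depth $O(\log\log n)$ and satisfies*
$$\sum_v(d_v+2)(2d_v+2)\le\gamma n,$$
*where $v$ ranges over the internal nodes and $d_v$ is the degree of $v$.*

**PROOF.** Put $B_0=1$, $b_i=2\lceil\sqrt{B_i}\,\rceil$ and $B_{i+1}=b_iB_i$. While $B_i<n$, divide the $\lceil n/B_i\rceil$ nodes of height $i$ into $\lceil n/B_{i+1}\rceil$ families of size at most $b_i$, and give each family a parent.

Since $B_{i+1}\ge2B_i^{3/2}$, the depth is $O(\log\log n)$. The squares of the family sizes at height $i$ sum to at most $2nb_i/B_i\le8n\cdot2^{-i/2}$. Summing over $i$ gives $O(n)$. □

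Fix an integer $R\ge 1$ and $n$ slots, each of volume greater than $\gamma R$. We describe a structure, the *router*, that stores disjoint sets of $R$ tokens, called *pages*.

Take the tree of Lemma 3.3. An internal node of degree $d$ consists of $\lceil(d+2)R/s\rceil$ *cells*, each of volume $s=\lceil R/(2d+2)\rceil$. It has at most $(d+2)(2d+2)$ cells, and its volume lies in $[(d+2)R,(d+3)R)$. The cells are reserved portions of the slots. We distribute them arbitrarily, at most $\gamma$ to a slot. The leaves of the tree are the remaining portions of the $n$ slots.

Each internal node wholly contains one designated page, its *hub*. The other pages of the router are *tree pages*. We maintain two invariants.

- **(R1)** Each tree page lies in one node, or is split between two adjacent nodes. At most one page is split across each edge.
- **(R2)** Every cell is full. Apart from hub tokens, it contains tokens of at most one tree page. Call it *mixed* if it contains both kinds. Within a node, each tree page meets at most one mixed cell.

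An internal node of degree $d$ holds at least $(d+1)R$, and fewer than $(d+2)R$, tokens of tree pages. So it contains a whole tree page, and it meets at most $2d+1$ tree pages. Its mixed cells hold at most $(2d+1)(s-1)<R$ hub tokens. Hence *some cell of the node contains only hub tokens*.

To initialize the router, suppose that a number of tokens is prescribed for each leaf, and that we are given exactly enough pages for the leaves and the cells. Choose the hubs and process the nodes bottom-up. A node receives the remainders of the pages split by its children, then whole pages, and then, if necessary, part of one more page, whose remainder goes to its parent. By counting, the root leaves no remainder. Within an internal node, let each tree page fill cells one at a time, and put the hub in the remaining positions. By the inequality above, the hub is large enough to complete all partly filled cells.

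**LEMMA 3.4.** *Suppose that leaf $\sigma$ contains a whole tree page, and let $\sigma'$ be another leaf. With $O(\log\log n)$ token moves, one can decrease the load of $\sigma$ by one and increase that of $\sigma'$ by one, preserving all other loads, (R1) and (R2).*

**PROOF.** Direct the tree path from $\sigma$ to $\sigma'$. For each of its edges, select the page split across it. If there is none, select a tree page lying wholly in the tail of the edge. The selected pages are distinct. Send one token of each across its edge. This preserves (R1).

Each internal node of the path loses a token of a page $P$ and gains one of a page $P'\ne P$. In this node, let $X$ be the mixed cell of $P$, or any cell of $P$ if it has no mixed cell. Let $X'$ be the mixed cell of $P'$, or a cell containing only hub tokens if $P'$ has no mixed cell. The outgoing token leaves $X$, a hub token moves from $X'$ to $X$, and the incoming token enters $X'$. This preserves (R2). □

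**3.3. Flows Between Levels.** Put $\beta=\gamma+28$. For each $R\in\{1,2,4,\dots\}$, the slots with volume in $[\beta R,2\beta R)$ form a *level*, if there are any. Number these levels $1,\dots,L$ by decreasing volume, and let $R_g$ be the value of $R$ at level $g$. Note that $L\le\log\alpha+4$. Each of these levels has a router with page size $R_g$, and one distinguished slot, its *gate*.

Level $L+1$ consists of the slots of volume less than $\beta$, if any, together with an unbounded *pool* for tokens that are in no slot.

For $g\le L$, let $F_g$ be the total height of the base stacks whose homes are in levels $1,\dots,g$, minus the total volume of these levels. By (1), $F_g\ge0$. An operation adds the same number, $1$ or $-1$, to all entries in a suffix of $(F_1,\dots,F_L)$. If $L=0$, no flows are needed.

**LEMMA 3.5.** *For $L\ge1$ there is a fixed set of arcs $(a,b)$, with $1\le a<b\le L+1$, and there are integer flows $f(a,b)\ge0$ determined by $F$, such that:*

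1. *each level is incident to at most four arcs;*
2. *$\sum_{a\le g<b}f(a,b)=F_g$ for all $g\le L$;*
3. *an operation changes $O(1+\log L)$ flows, each by one.*

**PROOF.** The arcs form a hierarchy with root $(1,L+1)$. If $b-a\ge2$, the children of $(a,b)$ join consecutive points of the set
$$\{a,\ a+1,\ \lfloor(a+b)/2\rfloor,\ b-1,\ b\}.$$
A child is at most half as long as its parent, so the depth is $O(1+\log L)$. When a level first appears as an endpoint, it is incident to at most two arcs. Each of these has at most one child incident to that level, and this child has length one. This proves the first property.

Put $m(a,b)=\min_{a\le g<b}F_g$. The flow of the root is its $m$-value. The flow of any other arc is its $m$-value minus that of its parent. The flows are nonnegative, and the sum in the second property telescopes to $m(g,g+1)=F_g$.

Adding one to a suffix raises each $m$-value by zero or one, so each flow changes by at most one. The flow of an arc is unchanged if the range of its parent is inside the suffix or disjoint from it. At each depth, at most one arc has a range that is neither. Subtracting one is the reverse change. □

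**3.4. The Algorithm.** Each arc $e=(a,b)$ carries a *loan*, which is a stack of $f(e)$ tokens lent by level $a$ to level $b$. If $b\le L$, its home is the gate of $b$. The *stacks of level $g$* are the base stacks with homes there and the loans entering it. For $g\le L$ we maintain the following state.

- Each stack of level $g$ is cut, from the bottom, into *blocks* of $R_g$ tokens. Its incomplete block, if any, is *pinned*. Its top complete block may also be pinned, and no other block is. Pinned blocks lie in the leaf of the home slot and are ignored by the router.
- The unpinned blocks are the pages of level $g$. Each is a hub, a tree page, or assigned to an arc leaving $g$.
- An arc $e$ leaving $g$ is assigned a list of $\lceil f(e)/R_g\rceil$ pages. The first $f(e)$ tokens of their concatenation form the loan. The remaining tokens lie in the leaf of the gate of $g$ and are ignored by the router.

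The tokens of the stacks of level $L+1$ fill its slots arbitrarily, and the rest lie in the pool.

Since $R_b$ divides $R_a$ for $a<b\le L$, a block of a loan lies within a single page of the lender. By induction on the level, *every block consists of tokens of a single base stack*.

By the second property in Lemma 3.5, the total height of the stacks of level $g\le L$, minus its outgoing loans, equals its volume. An initial state can therefore be built level by level. We pin the incomplete block and the top complete block of every stack, assign pages to the outgoing arcs, and initialize the router with the other pages. Claim 3.6 below shows that the slots have room for this. Level $L+1$ has enough tokens by (1) with $k=C$.

We use two procedures for a stack of level $g\le L$.

**PUSH.** Put the new token in the leaf of the home slot. If it completes a block, that block stays pinned. The block below it, if pinned, becomes a tree page where it lies.

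**POP.** If the top block $P$ is not pinned, first *fetch* it and pin it. Then remove its top token from the home slot.

To fetch $P$, choose a tree page $P'$ lying wholly in the leaf of the home slot, and match the tokens of $P$ and $P'$ in order. Matched tokens exchange their physical positions. They also exchange their roles in the router of level $g$, in the lists of the arcs leaving $g$, and in all stacks, blocks and routers that they reach through these arcs. Their places in the stacks of levels $1,\dots,g$ do not change. The result is a valid state with the same loads, in which $P$ is a tree page lying in the home slot.

A fetch moves at most $2R_g$ tokens. When the fetched block last became unpinned, or initially, the block above it was complete. That block has since been emptied by at least $R_g$ pops, and no pop is charged twice. So PUSH and POP take $O(1)$ amortized moves.

At level $L+1$, a pushed token enters the pool, and a popped token is taken from wherever it lies.

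**PROCESSING AN OPERATION.**

1. Apply PUSH or POP to the base stack.
2. Treat each arc $e=(a,b)$ whose flow changes, in any order.
   - *The flow increases.* If all tokens in the list of $e$ are lent, extend the list by a tree page lying wholly in the leaf of the gate of $a$. Take the next token of the list from that gate and PUSH it on the loan.
   - *The flow decreases.* POP the loan and return the token to the gate of $a$. If no token of its page is still lent, remove that page from the list and make it a tree page.
3. If the home of the base stack is in a level $g\le L$ and is not its gate, balance these two slots by Lemma 3.4. Fill any vacancies in the slots of level $L+1$ from the pool.

**CLAIM 3.6.** *Throughout an operation, every leaf of a router contains a whole tree page.*

**PROOF.** Write $R=R_g$. A slot is affected by at most one base stack operation and four arcs, so its load is at least $\beta R-5$. Its cells hold at most $\gamma R$ tokens. It is home to at most nine stacks, whose pinned blocks hold at most $18R$ tokens. At most $4R$ of its tokens belong to the lists of outgoing arcs. This leaves at least $6R-5\ge R$ tokens of tree pages in the leaf. Fewer than $R$ of them belong to a split page. □

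Thus all steps can be carried out. After Step 2, every level $g\le L$ holds exactly its volume. Among the slots of these levels, only the gates and the home of the base stack may have changed their loads. So all of them are exactly full, except possibly that home and the gate of its level. If these two are distinct, one has one token too many and the other one too few, and Step 3 corrects this. The pool suffices for level $L+1$ by (1).

An operation consists of $O(1+\log(L+1))$ pushes and pops and at most one use of Lemma 3.4. This gives the stated number of moves.

Finally, a slot of level $g\le L$ meets at most $2\gamma$ pages in its cells. Its leaf meets at most 18 pinned blocks, four pages of outgoing arcs, and $2\beta+1$ tree pages. A slot of level $L+1$ has fewer than $\beta$ tokens. Proposition 3.2 follows, with $\kappa=2\gamma+2\beta+23$. □

## 4. Maintaining a Perfect Placement

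For a uniform integer capacity ratio, any fixed relative slack in the condition of Theorem 2.1 can replace the factor $\kappa$.

**THEOREM 4.1.** *Suppose that $V_j=rC_j$ for all $j$, where $r$ is an integer, and that $M+N\le(1-\varepsilon)C$ for some $\varepsilon>0$. Then a deterministic algorithm maintains a legal placement of $\min(|U|,V)$ items with migration $O(\varepsilon^{-14}\log\log C)$.*

We have not optimized the exponent. Proposition 2.3 with $t=2$, applied to knapsacks with $c+2$ compartments, shows that deterministic algorithms need migration $\Omega(1/\varepsilon)$.

**4.1. Small Groups of Knapsacks.** Fix $b$ knapsacks with integer ratio $r$ and $c$ compartments in total, and put $\delta=\lfloor r/(2c)\rfloor$. Call two knapsacks *linked* if some type has at least $\delta$ items in each. The next lemma adapts the moving-window procedure of [15].

**LEMMA 4.2.** *Suppose that $\delta\ge1$ and that there are $rc$ items, of $m\le c-b$ nonempty types. Then there is a perfect placement that uses at most $m+b$ compartments and whose links connect all $b$ knapsacks.*

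**PROOF.** Order the knapsacks so that $C_1\le\dots\le C_b$. Since $c>b$, we have $C_b\ge2$. Form a list of $c-b$ sets, consisting of the types and additional empty sets. Remove $b\delta$ items from the largest set and call them the *reserve*.

We fill the knapsacks in order. Before $K_j$ is filled, the list will have $\sum_{l\ge j}(C_l-1)$ entries, and the size $\tau$ of the reserve will satisfy $|\tau-b\delta|\le(j-1)\delta$. In particular, $\delta\le\tau\le r-\delta$.

Let $j<b$, $b'=b-j+1$ and $c'=\sum_{l\ge j}C_l$. The list has $c'-b'\ge C_j$ entries, with mean size $\mu=(rc'-\tau)/(c'-b')$. From $b'\ge2$ we get $\mu\ge r+\delta$. From $b'C_j\le c'$ we get $(C_j-1)\mu\le V_j$. Hence the $C_j$ largest entries total at least $V_j+\delta$, and the $C_j-1$ smallest total at most $V_j$.

Sort the list by increasing size, and take the first window of $C_j$ consecutive entries with total at least $V_j+\delta$. Let $s$ be the total of its first $C_j-1$ entries. These entries either are the smallest in the list or lie in the preceding window, so $s<V_j+\delta$. There are two cases.

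1. If $s\le V_j-\delta$, pack these $C_j-1$ entries and $V_j-s$ items of the last entry of the window. At least $\delta$ items of that entry are packed, and at least $\delta$ remain.
2. Otherwise $|s-V_j|<\delta$. Then $C_j\ge2$, and the largest of the $C_j-1$ entries has at least $r$ items. Remove from it a new reserve of $\tau+s-V_j$ items, which leaves at least $\delta$. Pack the $C_j-1$ entries and the old reserve.

In both cases $K_j$ is filled legally, the invariants are preserved, and one set is split into two parts of size at least $\delta$. The last knapsack takes the remaining $C_b-1$ entries and the reserve.

There are $b$ splits in all, so at most $m+b$ compartments are used. Whenever a set of size at least $\delta$ is used, at least $\delta$ of its items are packed. Thus each $K_j$ with $j<b$ is linked to a later knapsack. □

**LEMMA 4.3.** *Consider a sequence of size vectors, each with total $rc$ and at most $c-b$ nonempty types. Perfect placements for them can be maintained on-line at amortized cost $O(c^2)$ per unit of $\ell_1$-change.*

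**PROOF.** If $\delta=0$, recompute the placement after every change by Theorem 2.1. This costs at most $2rc\le4c^2$.

Otherwise, rebuild by Lemma 4.2 whenever the change accumulated since the last rebuilding reaches $\delta$. This costs at most $2rc\le8c^2\delta$.

Between rebuildings, handle a change by first removing the departing items. Put each arriving item in a knapsack that holds its type, or in a free compartment if the type is new. If the knapsack overflows, pass one item along each link of a simple path to a knapsack with a vacancy, using the links of the last rebuilding.

A unit change costs $O(b)$ and lowers any entry of $Q$ by at most one. So the entries that define the links stay positive. The number of used compartments never exceeds the number of types present by more than $b$. A free compartment therefore exists whenever a new type arrives. □

**4.2. Combining the Groups.** We balance the groups approximately and let Theorem 3.1 correct the small error that remains.

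**PROOF OF THEOREM 4.1.** By setting items aside when $|U|>V$, and adding a dummy type when $|U|<V$, we may assume that there are exactly $V$ items of at most $M+1\le C-N$ types. An update changes the type of at most one item.

Put $\eta=1/\lceil30\kappa/\varepsilon\rceil$. If $C<\eta^{-4}$, apply Lemma 4.3 to the whole system. Otherwise put $G=\lfloor\eta^4C\rfloor$ and $B=C/G$, so that $\eta^{-4}\le B\le2\eta^{-4}$.

*Groups.* Cut each $K_j$ into $\lceil\eta C_j\rceil$ smaller knapsacks, each with ratio $r$ and at most $1/\eta$ compartments. For each possible number of compartments, distribute the knapsacks having that number as evenly as possible among $G$ groups. A group with $b$ knapsacks and $c$ compartments then satisfies
$$|c-B|\le\eta^{-2}\le\eta B,\qquad b\le N/G+2\eta B.\tag{2}$$

*Parcels.* Store the items in $M+1+\lfloor\eta C\rfloor$ *parcels* of capacity $r/\eta$. A parcel holds at most one type, and each type has at most one parcel that is neither full nor empty.

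Label a parcel with the most recent multiple of $\lceil\eta r\rceil$ taken by its size, rounding down initially. There are at most $2\eta^{-2}$ labels, and a label differs from the size by at most $\eta r$. Keep the parcels of each label distributed as evenly as possible among the groups. A change of label requires moving at most two parcels. So the contents of the groups change by $O(\eta^{-2})$ per update, amortized.

A group has at most $M/G+2\eta B\le B$ parcels. Its sum of labels differs from the average over the groups by at most $2\eta^{-2}\cdot r/\eta\le2\eta rB$. Its number of items $\ell$ therefore satisfies $|\ell-rB|\le4\eta rB$. By (2), $|\ell-rc|\le5\eta rB$.

*Exports.* Put $Y=r\lceil5\eta B\rceil$ and $c_0=\lceil24\eta B\rceil$. Each group *exports* exactly $E=\ell-rc+Y$ of its items. Note that $0\le E\le11\eta rB$.

The $c_0$ largest parcels of a group hold at least $24\eta\ell\ge12\eta rB\ge11\eta rB+r$ items. We export only items of their types, until the accumulated change in the contents of the group reaches $r$. Until then these types have enough items, and a unit change causes $O(1)$ changes of the exports. We then select the types and the exports anew, at cost $O(rB)$. The exports thus change by $O(B)$ per unit change of the contents, amortized.

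In total $GY$ items are exported, of at most $Gc_0$ types. Give each group a virtual knapsack with volume $Y$ and $c_0+1$ compartments, discarding any compartments beyond $Y$. By Theorem 2.1 the exported items have a perfect placement in these knapsacks. So Theorem 3.1, with $\alpha=1$, keeps all of them packed, with at most $\kappa(c_0+1)\le25\kappa\eta B$ types per virtual knapsack.

*The placement.* Each group stores its unexported items and the content of its virtual knapsack. These are $\ell-E+Y=rc$ items. The number of their types, plus $b$, is at most
$$\frac{M+N}{G}+4\eta B+25\kappa\eta B\le(1-\varepsilon+29\kappa\eta)B\le(1-\eta)B\le c .$$
Hence Lemma 4.3 applies in every group. The migration is
$$O(\eta^{-2})\cdot O(B)\cdot O(\log\log C)\cdot O(B^2)=O(\varepsilon^{-14}\log\log C).\qquad\square$$

**4.3. Fairness.** The fair placement problem of [15] asks that every type receive the same share. For type $i$ the ideal share is $t_i=u_i\min(1,V/|U|)$.

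**COROLLARY 4.4.** *Under the assumptions of Theorem 4.1, and with the same bound on migration, one can also keep more than $t_i-2$ items of every type $i$ packed.*

**PROOF.** Maintain integers $0\le q_i\le u_i$ with $\sum_iq_i=\sum_it_i=\min(|U|,V)$, and apply Theorem 4.1 to the sizes $q_i$. An update changes the vector $t$ by at most 2 in the $\ell_1$-norm, and $O(1)$ unit changes restore the constraints on $q$.

Afterwards, as long as some $q_i\le t_i-2$, shift a unit to $q_i$ from some $q_{i'}>t_{i'}$. Each shift lowers $\sum_i\max(0,t_i-q_i-1)$ by one, while an update raises this sum by $O(1)$. So $q$ changes by $O(1)$ per update, amortized. □

## 5. A Matching Lower Bound

The following bound restricts only the total number of compartments. It holds even if they can be moved freely between knapsacks.

**THEOREM 5.1.** *Let $N\ge2$ be a power of two and $k\ge2$. Consider $N$ knapsacks of volume $N$, and $M=N/2$ types. Suppose that a possibly randomized on-line algorithm packs all items in at most $kN$ compartments whenever $|U|=V$. Then its migration is at least $(\log\log N-\log\log k-6)/336$.*

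Take $C_j=2$ in this system. Then $V=N^2$ and $M+N=\frac34C$, and a perfect placement exists whenever $|U|=V$. So Theorem 5.1 matches both Theorem 3.1 and Theorem 4.1 with $\varepsilon=1/4$.

**PROOF.** Let $D_0$ be the least power of two that is at least $\max(k,64)$. Put
$$D_d=D_0^{2^d},\qquad \Lambda_d=\log D_d,\qquad n_d=N/D_d^4 .$$
We may assume that the claimed bound is positive. Let $h$ be the largest integer with $n_h\ge1$. Since $\log D_0\le6\log k$, we have $h\ge\log\log N-\log\log k-6$.

*The input.* A *transfer* deletes an item of one type and inserts an item of another. Let $S$ and $T$ be disjoint sets of $n_d$ types. A *batch of depth $d$* on $(S,T)$ consists of $n_d^2$ transfers. It enlarges every type of $S$ by $n_d$ and shrinks every type of $T$ by $n_d$.

For $d=h$, the transfers are made in any fixed order. For $d<h$, the batch consists of $q=n_d/n_{d+1}=D_{d+1}^2$ *rounds*, and each round consists of $q$ batches of depth $d+1$. Just before each of these, its two sets are drawn independently and uniformly from the types of $S$ and of $T$, respectively, that have not yet been used in the round. Each type is used once per round, and so changes by $qn_{d+1}=n_d$ in all.

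First insert $2N$ items of each type. Then fix disjoint sets $S_0,T_0$ of $n_0$ types, and run batches of depth 0 alternately on $(S_0,T_0)$ and $(T_0,S_0)$, arbitrarily many times. All sizes stay in $[N,3N]$. We examine only the placements between transfers, in which all items are packed and all knapsacks are full.

*A metric.* Put $\lambda(z)=\log(8N/z)$ and $\lambda(0)=\infty$. Note that $\lambda(z)\ge3$ for $z\le N$. A placement $Q$ defines a bipartite graph on types and knapsacks, in which the edge $ij$ has length $\lambda(Q_{ij})$.

**CLAIM 5.2.** *For every $\Lambda\ge0$, at most $2^{\Lambda+1}$ vertices lie within distance $\Lambda$ of a given vertex.*

**PROOF.** The values $2^{-\lambda(Q_{ij})}=Q_{ij}/(8N)$ of the edges at any vertex sum to at most $1/2$. So the sum of $2^{-\text{length}}$ over all walks from the given vertex is at most 2. Every vertex within distance $\Lambda$ contributes at least $2^{-\Lambda}$ to this sum. □

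*Dividing the cost among the depths.* For $1\le d\le h$ and $0<z\le N$, define
$$w_d(z)=\frac1{D_d}+\begin{cases}\lambda(z)/\Lambda_d&\text{if }z\ge N/D_d^9,\\0&\text{otherwise,}\end{cases}$$
and put
$$\mathrm{cost}_d(Q,Q')=\sum_{i,j}\left|\int_{Q_{ij}}^{Q'_{ij}}w_d(z)\,dz\right| .$$
Each $\mathrm{cost}_d$ satisfies the triangle inequality. If $z\ge N/D_d^9$, then $\lambda(z)\le10\Lambda_d$. Since $\Lambda_d$ doubles with $d$, we get $\sum_dw_d(z)\le21$ for every $z$. Therefore
$$\sum_{d=1}^h\mathrm{cost}_d(Q,Q')\le21\,\|Q-Q'\|.\tag{3}$$

**CLAIM 5.3.** *Let $Q$ and $Q'$ be the placements before and after a batch of depth $d\ge1$ that lies in the first half of its round. Then $\mathbb E\,[\mathrm{cost}_d(Q,Q')]\ge n_d^2/4$.*

**PROOF.** Write $D,\Lambda,n$ for $D_d,\Lambda_d,n_d$. Let $(S,T)$ be the sets of the batch, and put $\Delta=Q'-Q$. All distances refer to $Q$.

Condition on the coins of the algorithm, on all earlier draws, and on $S$. Then $Q$ is fixed, and $T$ is a uniform $n$-subset of at least $D^2n/2$ types. So each type belongs to $T$ with probability at most $2/D^2$. Let $X$ be the number of types of $S$ within distance $\Lambda$ of $T$. By Claim 5.2,
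$$\mathbb E X\le n\cdot2D\cdot\frac{2}{D^2}=\frac{4n}{D} .$$

We show that, for every outcome,
$$\mathrm{cost}_d(Q,Q')\ge\frac n2\Big(n-X-\frac{4n}D-\frac n{32}\Big).\tag{4}$$
Taking expectations and using $D\ge64$ then proves the claim.

If $\|\Delta\|\ge Dn^2$, then (4) follows from $w_d\ge1/D$. Assume that $\|\Delta\|<Dn^2$. Call a pair $ij$ *heavy* if $|\Delta_{ij}|>N/D=nD^3$. There are fewer than $n/D^2$ heavy pairs. By Claim 5.2, at most $4n/D$ vertices lie within distance $\Lambda$ of their endpoints.

Let $S^*$ consist of the types of $S$ at distance more than $\Lambda$ from $T$ and from all these endpoints. Then $|S^*|\ge n-X-4n/D$. Define
$$\varphi(v)=\max\{0,\ 1-\mathrm{dist}(S^*,v)/\Lambda\}.$$
This function equals 1 on $S^*$. It vanishes on $T$ and on the endpoints of heavy pairs. The column sums of $\Delta$ are zero, and its row sums are $n$ on $S$, $-n$ on $T$, and zero elsewhere. Hence
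$$n|S^*|\le\sum_{i,j}\Delta_{ij}\big(\varphi(i)-\varphi(j)\big).\tag{5}$$

Heavy pairs contribute nothing to (5). Consider any other pair $ij$. Every $z>0$ between $Q_{ij}$ and $Q'_{ij}$ satisfies $z\le2\max(Q_{ij},N/D)$. Therefore
$$\lambda(z)\ge\min\{\lambda(Q_{ij}),\Lambda\}-1\ge\tfrac12\min\{\lambda(Q_{ij}),\Lambda\}\ge\tfrac\Lambda2\,|\varphi(i)-\varphi(j)| .$$
So $|\varphi(i)-\varphi(j)|\le2w_d(z)$ for every such $z$ that is at least $N/D^9$. For smaller $z$ we use $|\varphi(i)-\varphi(j)|\le1$. Integrating over $z$, the pair contributes to (5) at most twice its term in $\mathrm{cost}_d$, plus $N/D^9$.

At most $2kN$ pairs have $\Delta_{ij}\ne0$. Since $D\ge D_0^2\ge64k$, the error terms sum to at most
$$\frac{2kN^2}{D^9}=\frac{2k}{D}\,n^2\le\frac{n^2}{32}.$$
Thus $n|S^*|\le2\,\mathrm{cost}_d(Q,Q')+n^2/32$, which gives (4). □

Suppose that the input has $\tau$ transfers. For each $d\ge 1$, the batches covered by Claim 5.3 are disjoint and contain $\tau/2$ transfers. By the triangle inequality, the expected sum of $\mathrm{cost}_d$ over all transfers is at least $\tau/8$. By (3), the expected cost of the algorithm is at least $h\tau/168$. The input has $2\tau+N^2$ updates, and $\tau$ is arbitrarily large. So the migration is at least $h/336$. □

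## 6. Applications to Storage Systems

**6.1. Video Servers.** Suppose that the storage capacities of an arbitrary collection of disks are enlarged by the factor $\kappa$, while their bandwidths stay the same. By Theorem 3.1, the system can serve at every moment as many viewers as the best layout of the original disks for the current demand. An arrival or departure causes $O(\log\log V)$ handovers, amortized. Creating a copy of a file changes an entry of $Q$, so the same bound holds for the number of new copies.

**6.2. Exact Weighted Hashing.** Suppose that $V$ keys are divided into $N$ buckets of the same even size, and that server $i$ must own exactly $u_i$ keys. As in Walker's alias method [18], each bucket stores a threshold and the names of two servers. The owner of a key is then found with one table access and one comparison.

Such a table is a perfect placement with $C_j=2$. If a server that remains in a bucket keeps its side of the threshold, a change of placement reassigns $\|Q-Q'\|/2$ keys. For $M\le(1-\varepsilon)N$ and fixed $\varepsilon>0$, Theorem 4.1 therefore reassigns $O(\log\log N)$ keys, amortized, per unit of weight shifted between servers. For $M=N/2$ and buckets of $N$ keys, the proof of Theorem 5.1 shows that this is optimal, even if a bucket may name any constant number of servers.

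## 7. Discussion

With a sufficiently large constant-factor surplus of compartments, the worst-case migration needed to keep an optimal number of items packed is $\Theta(\log\log V)$. Several questions remain.

- Our constant $\kappa$ is large. Do $(1+\varepsilon)C_j+O(1)$ compartments suffice for arbitrary knapsacks, with doubly logarithmic migration for fixed $\varepsilon$?
- Our lower bound uses identical knapsacks. Is the term $\log\log\alpha$ needed when it exceeds $\log\log C$?
- Lemma 3.4 holds for each single use, but fetching and reordering are amortized. Can Theorem 3.1 be made to hold for every update?
- Copying a file may cost much more than handing over a viewer. What is the optimal trade-off between the two costs?
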